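# Limits of output regulation under $C^0$ model mismatch for discrete-time nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an exponentially stabilizing integral controller, a small $C^0$ error in the model of a discrete-time plant leaves an equilibrium with zero output. Convergence to it is guaranteed when the error on the Jacobian is small too. We ask whether another controller can do without this second requirement, allowing any causal Borel law that measures state and output and has unlimited memory. First, we show that arbitrarily near any continuous plant without feedthrough there is a random smooth plant, with small feedthrough, that defeats every such law. From almost every initial state, the solution almost surely leaves a prescribed compact set or its output does not tend to zero. Then, we determine what can be guaranteed when the linearization is stabilizable and non-resonant, and solutions must remain of the order of the mismatch. Mean-square regulation is possible if and only if the linearization is controllable or has no zero on the unit circle. Asymptotic regulation is possible if and only if it is minimum phase with relative degree zero, or with relative degree one when feedthrough is excluded. In the controllable case, with feedthrough allowed, one controller achieves the first goal for all nearby plants and the second for an open dense set of them. Finally, we apply these results to integral action.

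## 1. Introduction

Integral action is valued because it removes steady-state errors without an exact model. For linear systems this is an instance of the internal model principle [2]. For nonlinear systems it can be explained by total stability, as was done in continuous time by Astolfi and Praly [3] and in discrete time by Zoboli, Astolfi and Andrieu [1]. The latter work gives two guarantees for an exponentially stable nominal loop. If the plant is $C^0$-close to its model, it has an equilibrium with zero output [1, Proposition 2]. If the Jacobians are also close, this equilibrium is attractive [1, Proposition 3]. A question lies between the two statements: *since a regulated equilibrium exists without any Jacobian bound, can some controller regulate the output without one?*

The closest negative results concern controllers of finite dimension. In continuous time, Bin, Astolfi, Marconi and Praly [4] showed that linear internal models robustly cancel Fourier coefficients of the error, and conjectured that asymptotic regulation cannot be robust with a finite-dimensional regulator. Bin, Astolfi and Marconi [5] proved this for smooth regulators and $C^0$ perturbations, on a minimum-phase example of relative degree one driven by an exosystem. Unlimited memory is allowed in the theory of feedback capability started by Xie and Guo [6]; see [7] for recent work. There, nearest-neighbor estimates compensate an unknown additive nonlinearity, and impossibility comes from large uncertainty. Ho, Le, Doyle and Yue [8] bound the number of mistakes of a learning controller, assuming a compactly parametrized uncertainty and a robust policy for each parameter. We know of no result that decides which plants can be regulated under all small $C^0$ mismatches when the controller is unrestricted.

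This paper gives such a result for discrete-time plants with measured state. In the setting of [1], where the model has no feedthrough but the plant may have some, the answer is negative for every model and every controller (Theorem 1). Unlike in [5], no exosystem and no bound on the order or regularity of the controller are involved. We then characterize mean-square and asymptotic regulation in terms of a stabilizable, non-resonant linearization, for solutions that remain of the order of the mismatch (Theorem 2). For controllable linearizations, we confine the failure of asymptotic regulation to a nowhere dense set of plants (Theorem 3). Our controllers combine known ideas: nearest-neighbor estimation [6], fixed-point proofs of controllability [9], stable inversion [10] and dense search [11]. In particular, the sufficiency half of the characterization of asymptotic regulation adapts the idea of [6].

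Section 2 contains the three theorems. Section 3 returns to integral action, and Section 4 concludes.

### 1.1. Notation

We write $x=(\xi,u)\in\mathbb R^q\times\mathbb R^m$ for a state-input pair and $y\in\mathbb R^p$ for an output. The norm $|\cdot|$ is Euclidean on $\mathbb R^q$, $\mathbb R^m$, $\mathbb R^p$ and $\mathbb C$. On pairs it is the larger of the two norms, and on matrices it is the induced norm. We set $\mathcal B(r)=\{x:|x|\le r\}$. For a map $e$, $\|e\|_{\mathcal K}$ is the supremum of $|e|$ on $\mathcal K$, and $\|e\|$ is its supremum on the whole space. For a matrix $M$ of full row rank, $M^\dagger=M^*(MM^*)^{-1}$. Smooth means $C^\infty$. "Almost every $c$" refers to sequences $c=(c_1,c_2,\dots)$ of independent variables uniform on $[0,1]$.

## 2. Regulation under $C^0$ mismatch

A *plant* is a continuous map $P=(f,h):\mathbb R^q\times\mathbb R^m\to\mathbb R^q\times\mathbb R^p$, which defines the system
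$$\xi^+=f(\xi,u),\qquad y=h(\xi,u).\tag{1}$$
It is *strictly proper* if $h$ does not depend on $u$. A *regulated equilibrium* is a point $x_e=(\xi_e,u_e)$ with $P(x_e)=(\xi_e,0)$. A *controller* is any sequence of Borel maps
$$u_k=\kappa_k(\xi_0,\dots,\xi_k,\,y_0,\dots,y_{k-1}).\tag{2}$$
It is designed from a model $P$ and applied to an unknown plant $\hat P=(\hat f,\hat h)$. We consider three increasingly strong goals, namely zero-mean, mean-square and asymptotic regulation:
$$\text{(Z)}\ \ \frac1N\sum_{k<N}y_k\to0,\qquad \text{(MS)}\ \ \frac1N\sum_{k<N}|y_k|^2\to0,\qquad \text{(AS)}\ \ y_k\to0 .$$

### 2.1. An obstruction to asymptotic regulation

We say that a solution *$\varepsilon$-fails in $\mathcal K$* if $x_k\notin\mathcal K$ for some $k$, or if $|y_k|>\varepsilon$ for infinitely many $k$. The next result starts from a quantity $a(\xi)$ that grows when $y=0$. A small dead zone makes it grow whenever $y$ is small, so that regulation requires $a$ to vanish exactly. A random term outside the dead zone then prevents this.

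**Proposition 1.** *Let $(f,h)$ be a smooth plant, let $\mathcal K$ be compact, and let $\mathbb E$ be $\mathbb R$ or $\mathbb C$, viewed as a real vector space. Let $a:\mathbb R^q\to\mathbb E$ be smooth with $0$ as a regular value. Suppose that, for some $\lambda\in\mathbb E$ with $|\lambda|>1$,*
$$a(f(x))=\lambda a(\xi)\qquad\text{for all }x\in\mathcal K\text{ with }h(x)=0.\tag{3}$$
*Then, for each $\delta>0$, there are $\varepsilon>0$ and smooth maps $f_c$ with $\|f_c-f\|\le\delta$ having the following property. For every controller and every $\xi_0$ with $a(\xi_0)\ne0$, the closed-loop solution of $(f_c,h)$ $\varepsilon$-fails in $\mathcal K$ for almost every $c$.*

**Proof.**

*Step 1: Moving the value of $a$.* Let $\mathcal G$ be the compact set of points within distance $1$ of $f(\mathcal K)$. There is $\eta>0$ such that the Jacobian $a'$ is onto on $\mathcal G\cap\{|a|\le2\eta\}$. Take a smooth $\chi:\mathbb R^q\to[0,1]$ that equals $1$ on this set and has compact support in the region where $a'$ is onto. For $t\in\mathbb E$, let $\Psi(\cdot,t)$ be the time-one map of $\dot\zeta=\chi(\zeta)a'(\zeta)^\dagger t$. Then $\Psi$ is smooth and, for some $M\ge1$,
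$$|\Psi(\zeta,t)-\zeta|\le M|t|,\qquad a(\Psi(\zeta,t))=a(\zeta)+\theta t,$$
where $\theta\in[0,1]$ is the mean of $\chi$ along the path. If $\zeta\in f(\mathcal K)$, $|a(\zeta)|\le\eta$ and $|t|\le\min\{\eta,1/M\}$, the path stays in $\mathcal G\cap\{|a|\le2\eta\}$, so $\theta=1$.

*Step 2: The perturbed plants.* Fix $\mu\in(1,|\lambda|)$ and $\sigma>0$ such that
$$3\sigma\le\min\{\eta,\,1/M,\,\delta/M\},\qquad \sigma\le(1-\mu/|\lambda|)(\eta-\sigma).$$
Define
$$r(x)=\lambda a(\xi)-a(f(x)),\qquad \mathcal D=\{x:|r(x)|\le\sigma\}.$$
Let $\beta:\mathbb E\to[0,1]$ be smooth, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. List the open balls $\mathcal U_1,\mathcal U_2,\dots$ with rational center and radius that are disjoint from $\mathcal D$, if there are any. Let $\phi_j\ge0$ be smooth and positive exactly on $\mathcal U_j$, with derivatives of orders $0,\dots,j$ bounded by $\sigma2^{-j}$. Set
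$$t_c(x)=\beta\big(r(x)/\sigma\big)r(x)+\sum_jc_j\phi_j(x),\qquad f_c(x)=\Psi\big(f(x),t_c(x)\big).$$
Each $f_c$ is smooth, and $f_c(x)$ is continuous in $(c,x)$. Since $|t_c|\le3\sigma$, we have $\|f_c-f\|\le\delta$. We claim that, for $x\in\mathcal K$,
$$x\in\mathcal D\ \Longrightarrow\ |a(f_c(x))|\ge\mu|a(\xi)|,\tag{4}$$
$$a(f_c(x))=0\ \Longrightarrow\ a(f(x))+t_c(x)=0.\tag{5}$$

On $\mathcal D$ we have $t_c=r$, hence $a(f_c(x))=\lambda a(\xi)-(1-\theta)r(x)$. If $|a(f(x))|\le\eta$, then $\theta=1$ and (4) holds. Otherwise $|\lambda a(\xi)|\ge\eta-\sigma$, and the choice of $\sigma$ gives $|\lambda a(\xi)|-\sigma\ge\mu|a(\xi)|$. This proves (4). The hypothesis of (5) implies $|a(f(x))|\le3\sigma\le\eta$, so $\theta=1$ and (5) follows.

*Step 3: The solution misses $\{a=0\}$.* Fix the controller and $\xi_0$. Let $\mathcal E_{k,j}$ be the Borel set of those $c$ whose solution satisfies
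$$x_k\in\mathcal K,\quad a(\xi_{k+1})=0,\quad x_k\in\mathcal U_j,\quad x_0,\dots,x_{k-1}\notin\mathcal U_j .$$
Suppose that $c,c'\in\mathcal E_{k,j}$ differ at most in the $j$-th entry. By induction, their solutions share $x_0,\dots,x_k$. Then (5) gives $(c_j-c_j')\phi_j(x_k)=0$, so $c=c'$. By Fubini's theorem, $\mathcal E_{k,j}$ is null.

Now consider a solution that stays in $\mathcal K$ and meets $\{a=0\}$, and let $k+1$ be the first time it does so. By (4), $x_k\notin\mathcal D$. Also $x_k\neq x_i$ for $i<k$, since otherwise $a(\xi_{i+1})=0$. Some $\mathcal U_j$ therefore contains $x_k$ and none of the earlier points, so $c\in\mathcal E_{k,j}$. Hence, for almost every $c$, the solution leaves $\mathcal K$ or has $a(\xi_k)\ne0$ for all $k$.

*Step 4: Conclusion.* By (3), $h$ does not vanish on the compact set $\mathcal K\cap\{|r|\ge\sigma\}$. Choose $\varepsilon>0$ with $|h|>\varepsilon$ there. A solution that does not $\varepsilon$-fail lies in $\mathcal K\cap\mathcal D$ from some time on. If $a(\xi_k)$ never vanishes, (4) makes it unbounded, which is impossible in $\mathcal K$. ∎

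Every strictly proper plant is close to one that satisfies (3).

**Theorem 1.** *Let $P$ be a plant such that $v^\top h$ is independent of $u$ for some unit vector $v$, for instance a strictly proper plant. Let $\mathcal K$ be compact and $\delta>0$. Then there are $\varepsilon>0$, a closed null set $\mathcal N\subset\mathbb R^q$ and smooth plants $P_c$ with $\|P_c-P\|_{\mathcal K}\le\delta$ having the following property. For every controller and every $\xi_0\notin\mathcal N$, the closed-loop solution of $P_c$ $\varepsilon$-fails in $\mathcal K$ for almost every $c$. The set $\mathcal N$ can be chosen to avoid any given point.*

**Proof.** Mollification preserves the hypothesis, so at the cost of a mismatch $\delta/3$ on $\mathcal K$ we may take $P$ smooth. By Sard's theorem, $\xi\mapsto v^\top h$ has arbitrarily small regular values $\tau$, which we may take different from its value at the given point. Put $a(\xi)=v^\top h-\tau$ and
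$$\hat h(x)=h(x)-\Big(\tau+\frac{a(f(x))}{\lambda}\Big)v .\tag{6}$$
For small $\tau$ and large $\lambda>1$, we have $\|\hat h-h\|_{\mathcal K}\le\delta/3$. Since $v^\top\hat h(x)=a(\xi)-a(f(x))/\lambda$, the plant $(f,\hat h)$ satisfies (3). Apply Proposition 1 with $\delta/3$, and let $\mathcal N=\{a=0\}$, which is a hypersurface or empty. ∎

### 2.2. About Theorem 1

The theorem applies even to the unit delay $\xi^+=u$, $y=\xi$. Here one can take $a(\xi)=\xi$ and $\Psi(\zeta,t)=\zeta+t$, which gives
$$\xi^+=u+t_c(\xi,u),\qquad y=\xi-u/\lambda,$$
with $\xi^+=\lambda\xi$ whenever $|y|\le\sigma/\lambda$. The origin is a regulated equilibrium. By the intermediate value theorem, it can be reached from any state in one step. A controller that knew $c$ would therefore succeed at once, but the required input cannot be learned exactly.

The family $P_c$ is chosen before the controller, which may thus know the family, the output map and $\xi_0$. Randomized controllers are covered by conditioning on their independent seed.

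If $P$ is $C^1$, the mismatch can also be made small on $\mathcal K$ in any given Hölder norm of exponent less than $1$. Indeed, on a ball containing $\mathcal K$, the mollification and (6) are $C^1$-small changes, while $f_c-f$ is $O(\sigma)$ with Jacobian bounded uniformly in $\sigma$ and $c$.

### 2.3. Characterization of the achievable goals

For a plant differentiable at the origin, we denote the Jacobian there and the Rosenbrock matrix by
$$L=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad R(\lambda)=\begin{pmatrix}A-\lambda I&B\\C&D\end{pmatrix}.$$
We also regard $L$ as a linear plant. A *zero* is a number $\lambda\in\mathbb C$ with $\operatorname{rank}R(\lambda)<q+p$. The pair $(A,B)$ is *controllable* if $(A-\lambda I\ \ B)$ has rank $q$ for all $\lambda\in\mathbb C$.

**Assumption 1.** $P(0)=0$, $P$ is differentiable at the origin, $(A,B)$ is stabilizable, and $1$ is not a zero (non-resonance).

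**Definition 1.** A goal is *totally achievable* for $P$ if there are $\gamma\ge1$ and $\bar\delta>0$ such that, for each $\delta\in(0,\bar\delta]$, some controller has the following property. For every plant $\hat P$ with $\|\hat P-P\|\le\delta$ and every $|\xi_0|\le\delta$, the closed-loop solution stays in $\mathcal B(\gamma\delta)$ and meets the goal.

**Remark 1.** Such a controller also works if only $\|\hat P-P\|_{\mathcal B(\gamma\delta)}\le\delta$. Let $\pi$ be the retraction onto $\mathcal B(\gamma\delta)$ that acts radially on $\xi$ and on $u$ separately. The plant $P+(\hat P-P)\circ\pi$ is $\delta$-close to $P$ everywhere, and it is strictly proper if $P$ and $\hat P$ are. Its closed-loop solutions stay in $\mathcal B(\gamma\delta)$, so they are those of $\hat P$.

Our main result is the following.

**Theorem 2.** *Let Assumption 1 hold. Then:*

1. *(Z) is totally achievable.*
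2. *(MS) is totally achievable if and only if $(A,B)$ is controllable or there is no zero with $|\lambda|=1$.*
3. *(AS) is totally achievable if and only if $\operatorname{rank}D=p$ and there is no zero with $|\lambda|\ge1$.*

*If $P$ is strictly proper and only strictly proper plants $\hat P$ are admitted, items 1 and 2 are unchanged and item 3 holds with $CB$ in place of $D$.*

**Remark 2.** For linear $P$, scaling shows that the bound $\gamma\delta$ is no more restrictive than confinement to some compact set. For nonlinear $P$, it is what allows the linearization to decide. For instance, $\xi^+=u_1$, $y=\xi+u_2^3$ has $D=0$, but it satisfies item 3 in the inputs $(u_1,u_2^3)$. It can therefore be regulated with $u_2$ of order $\delta^{1/3}$.

The proof uses three lemmas. For a zero $\lambda$, let $\mathbb E_\lambda=\mathbb R$ if $\lambda$ is real and $\mathbb E_\lambda=\mathbb C$ otherwise. Choose a nonzero row vector $(w\ v)$ over $\mathbb E_\lambda$ with $(w\ v)R(\lambda)=0$, and put $a_\lambda(\xi)=w\xi$. Then
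$$a_\lambda(A\xi+Bu)=\lambda a_\lambda(\xi)-v(C\xi+Du).\tag{7}$$

**Lemma 1.** *Under Assumption 1, $a_\lambda:\mathbb R^q\to\mathbb E_\lambda$ is onto. If $\lambda,\nu$ are zeros with $|\lambda|\ne|\nu|$, then $(a_\lambda,a_\nu)$ is onto $\mathbb E_\lambda\times\mathbb E_\nu$.*

**Proof.** Let $(w_i\ v_i)$ be nonzero left null vectors for distinct zeros $\lambda_i$, and suppose $\sum_i\alpha_iw_i=0$. Since $(w_i\ v_i)R(s)=(\lambda_i-s)(w_i\ 0)$,
$$\Big(\sum_i\frac{\alpha_i}{\lambda_i-s}(w_i\ v_i)\Big)R(s)=0 .$$
As $R(1)$ has full row rank, so does $R(s)$ for all but finitely many $s$. The rational function in parentheses thus vanishes identically, and all $\alpha_i$ are zero. Hence the $w_i$ are linearly independent. Applying this to $\lambda$, $\nu$ and their conjugates proves both claims. ∎

Next, let $e$ be a bounded continuous vector-valued function of $x$, observed along a sequence $(x_k)$. Put $e_0=0$ and, for $k\ge1$,
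$$e_k(x)=\frac{\sum_{i<k}\omega_{k,i}(x)\,e(x_i)}{\sum_{i<k}\omega_{k,i}(x)},\qquad \omega_{k,i}(x)=\max\Big\{0,\ \min_{j<k}|x-x_j|+\tfrac1k-|x-x_i|\Big\}.$$

**Lemma 2.** *Each $e_k$ is continuous and $\|e_k\|\le\|e\|$. If $(x_k)$ is bounded, then for any indices $j_k$ and points $x_k'$,*
$$x_k'-x_{j_k}\to0\ \Longrightarrow\ e_k(x_k')-e(x_{j_k})\to0.\tag{8}$$
*Suppose moreover that $(x_k)$ is a solution of the plant $L+e$, and fix $n$. Then the model $L+e_k$, started at $\xi_k$ and driven by $u_k,\dots,u_{k+n-1}$, predicts the next $n$ states and outputs with an error that tends to zero as $k\to\infty$.*

**Proof.** The denominator is at least $1/k$, and $e_k(x)$ is a convex combination of values of $e$. This gives the first claim. A bounded sequence is totally bounded, so $\sup_j\min_{i<k}|x_j-x_i|\to0$. Hence the points $x_i$ with $\omega_{k,i}(x_k')>0$ lie within a distance of $x_{j_k}$ that tends to zero. Uniform continuity of $e$ on bounded sets gives (8). The last claim follows by induction on the prediction step, taking for $x'_k$ the predicted state-input pair. ∎

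**Lemma 3.** *Let Assumption 1 hold and let $A$ be Schur. Suppose that either (a) there is no zero on the unit circle, or (b) $(A,B)$ is controllable and $A^q=0$. Then there is $\bar u$, and for each $\rho>0$ there is $J$, such that every plant $L+e$ with $\|e\|\le1$ has the following property. For all $|\xi_0|\le\rho$ and $n\ge1$, some inputs bounded by $\bar u$ give $\sum_{k<n}|y_k|^2\le J$.*

*In case (b), with $\rho_0=|R(1)^\dagger|$, the plant also has a regulated equilibrium in $\mathcal B(\rho_0)$. Moreover, any state can be steered in $q$ steps to any $\xi^*$ with $|\xi^*|\le\rho_0+1$, by inputs bounded by $\bar u$.*

**Proof.** Consider first the system
$$(\xi_{k+1},y_k)=Lx_k+d_k,\qquad |d_k|\le1,\quad 0\le k<n,\tag{9}$$
where the sequence $d$ is known in advance. Suppose the inputs are continuous functions of $d$. By Brouwer's theorem, the map $d\mapsto(e(x_k))_{k<n}$ has a fixed point, at which the solution of (9) is a solution of $L+e$. It therefore suffices to construct such inputs for (9).

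(a) The matrix $R(\lambda)^\dagger$ is smooth on the unit circle and respects conjugation. It thus equals $\sum_{j\in\mathbb Z}T_j\lambda^j$ there, with real $T_j$ and $\bar u:=\sum_j|T_j|<\infty$. Extend $d$ by zero and set $x_k^*=-\sum_jT_jd_{k+j}$. Comparing coefficients in $RR^\dagger=I$ gives
$$(\xi_{k+1}^*,0)=Lx_k^*+d_k,\qquad |x_k^*|\le\bar u .$$
With $u_k=u^*_k$, the output of (9) is $y_k=CA^k(\xi_0-\xi_0^*)$. Take $J=(\rho+\bar u)^2\sum_{k\ge0}|CA^k|^2$.

(b) The matrix $\Gamma=(A^{q-1}B\ \cdots\ B)$ is onto. Let $d_k^\xi$ be the state component of $d_k$. Since $A^q=0$, the inputs
$$(u_0,\dots,u_{q-1})=\Gamma^\dagger\Big(\xi^*-\sum_{k<q}A^{q-1-k}d_k^\xi\Big)$$
give $\xi_q=\xi^*$. They have a bound $\bar u$ independent of $\xi_0$, which we take at least $\rho_0+2$. The map $x\mapsto-R(1)^\dagger e(x)$ has a fixed point $x_e\in\mathcal B(\rho_0)$. It satisfies $R(1)x_e+e(x_e)=0$, so it is a regulated equilibrium. Steer to $\xi_e$ and then hold $u_e$. Only the first $q$ outputs can be nonzero, and they are bounded in terms of $\rho$. ∎

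**Proof of Theorem 2.** We reduce to a linear model, prove the two necessity claims, and then construct the controllers.

*Step 1: Reduction, and item 1.* Suppose a goal is totally achievable for one of $P$ and $L$, with constant $\gamma$. For small $\delta$, differentiability gives $\|P-L\|_{\mathcal B(2\gamma\delta)}\le\delta$. A plant that is $\delta$-close to the other one is then $2\delta$-close to the first on $\mathcal B(2\gamma\delta)$. By Remark 1, the goal is totally achievable for the other one, with constant $2\gamma$. This also holds within the strictly proper class.

We may thus assume $P=L$ and, by scaling, $\delta=1$. Write $\hat P=L+e$ with $e=(e^\xi,e^y)$. For necessity, we must defeat any controller on any ball $\mathcal K=\mathcal B(\gamma)$, using plants with $\|e\|_{\mathcal K}\le1$. For sufficiency, we must meet the goal with uniformly bounded solutions whenever $\|e\|\le1$ and $|\xi_0|\le1$.

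Item 1 is classical. By Assumption 1 and the Hautus test, $L$ extended by $z^+=z+y$ is stabilizable. Under a stabilizing linear feedback with $z_0=0$, both $x_k$ and $z_N=\sum_{k<N}y_k$ are uniformly bounded.

*Step 2: Necessity in item 3.* Let $\lambda$ be a zero with $|\lambda|\ge1$. By Lemma 1, $a_\lambda$ has a real-linear right inverse $b$. For small $\tau>0$, the map
$$f(x)=A\xi+Bu+b\big(\tau\lambda a_\lambda(\xi)\big)$$
is $\frac12$-close to $A\xi+Bu$ on $\mathcal K$. By (7), together with the output $C\xi+Du$ it satisfies (3) with multiplier $(1+\tau)\lambda$. Proposition 1, applied with mismatch $\frac12$ and any $|\xi_0|\le1$ outside $\ker a_\lambda$, excludes (AS). The output map is unchanged, so this covers both classes of plants.

If $\operatorname{rank}D<p$, Theorem 1 applies with $v^\top D=0$. If $D=0$ and $\operatorname{rank}CB<p$, apply it with $v^\top CB=0$. No mollification is needed, and $a(f(x))=v^\top CA\xi-\tau$ does not depend on $u$. The output (6) is then independent of $u$, so the plants $P_c$ are strictly proper.

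*Step 3: Necessity in item 2.* Suppose $(A,B)$ has an uncontrollable eigenvalue $\nu$ and there is a zero $\lambda$ with $|\lambda|=1$. We turn the uncontrollable mode into a resonant signal generator. By stabilizability, $|\nu|<1$. Moreover, $\nu$ is a zero with a null vector of the form $(w\ 0)$, which we use to define $a_\nu$. By Lemma 1, $(a_\lambda,a_\nu)$ has a real-linear right inverse $b$.

Choose $\lambda_1\in\mathbb E_\lambda$ close to $\lambda$ with $\lambda_1^n=1$ for some $n\ge1$, taking $\lambda_1=\lambda$ if $\lambda$ is real. For $\sigma>0$, let $\ell_k=\sigma\,(k\bmod n)$. Choose continuous maps $g_1:\mathbb E_\nu\to\mathbb E_\lambda$ and $g_2:\mathbb E_\nu\to\mathbb E_\nu$, bounded by $2n\sigma$, with
$$g_1(\ell_k)=\sigma\lambda_1^{k+1},\qquad g_2(\ell_k)=\ell_{k+1}-\nu\ell_k .$$
Keep the output map and set
$$\hat f(x)=A\xi+Bu+b\Big((\lambda_1-\lambda)a_\lambda(\xi)+g_1(a_\nu(\xi)),\ g_2(a_\nu(\xi))\Big).$$
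Choosing first $\lambda_1$ and then $\sigma$ makes the mismatch at most $1$ on $\mathcal K$. From $\xi_0=0$, whatever the input, (7) gives $a_\nu(\xi_k)=\ell_k$ and
$$a_\lambda(\xi_{k+1})=\lambda_1a_\lambda(\xi_k)-vy_k+\sigma\lambda_1^{k+1},$$
where $v$ belongs to the null vector of $\lambda$. Therefore
$$\lambda_1^{-N}a_\lambda(\xi_N)=N\sigma-\sum_{k<N}\lambda_1^{-k-1}vy_k .$$
Every bounded solution thus has $\liminf\frac1N\sum_{k<N}|vy_k|\ge\sigma$. By the Cauchy–Schwarz inequality, this excludes (MS) in both classes.

*Step 4: Sufficiency in item 3.* At time $k$ the controller knows $e(x_i)=(\xi_{i+1},y_i)-Lx_i$ for $i<k$, and hence $e_k$. Whenever we choose inputs in a ball subject to a strict inequality, we take the first admissible term of a fixed dense sequence of that ball. We apply zero input if there is none, which happens only for data inconsistent with $\|e\|\le1$. All controllers below are then Borel.

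Let $Q=I-D^\dagger D$. If $w\neq0$ satisfies $w(A-BD^\dagger C)=\lambda w$ and $wBQ=0$, then $(w\ \ {-wBD^\dagger})R(\lambda)=0$, so $|\lambda|<1$. Hence $(A-BD^\dagger C,\,BQ)$ is stabilizable. This yields $G=-D^\dagger C+QG_0$ with $A+BG$ Schur and $C+DG=0$. With $u=G\xi+D^\dagger s$, the plant becomes
$$\xi^+=(A+BG)\xi+BD^\dagger s+e^\xi(x),\qquad y=s+e^y(x).$$
Its solutions are uniformly bounded for $|s_k|\le1$. By Brouwer's theorem and continuity, we can choose $|s_k|\le1$ with
$$\big|s_k+e_k^y(\xi_k,\,G\xi_k+D^\dagger s_k)\big|<\tfrac1{k+1}.$$
By Lemma 2,
$$|y_k|\le\varepsilon_k:=\tfrac1{k+1}+|e(x_k)-e_k(x_k)|\to0.\tag{10}$$

In the strictly proper class, write
$$y_{k+1}=CA\xi_k+CBu_k+\tilde e(x_k),\qquad \tilde e(x)=Ce^\xi(x)+e^y(\hat f(x)).$$
The map $\tilde e$ is continuous and bounded by $|C|+1$. A block row operation turns the last row of the Rosenbrock matrix of $(A,B,CA,CB)$ into $(\lambda C\ \ 0)$, so this system has the same nonzero zeros as $L$. Apply the construction above to it, with $|s_k|\le|C|+1$. At time $k\ge1$ use the estimate $\tilde e_{k-1}$, which requires outputs only up to $y_{k-1}$. By (8), $\tilde e_{k-1}(x_k)-\tilde e(x_k)\to0$, so $y_k\to0$.

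*Step 5: Sufficiency in item 2.* A preliminary linear state feedback is a linear change of the variable $x$. It preserves $\|e\|$, the zeros and controllability, so we may assume the hypotheses of Lemma 3. We only use inputs bounded by $\bar u$. Since $A$ is Schur, this gives uniform bounds $|\xi_k|\le\rho$ and $|y_k|\le\bar y$. Let $J$ correspond to $\rho$.

The controller works in consecutive *episodes*. In an episode of length $n$ starting at time $k$, it applies $n$ inputs for which the model $L+e_k$ predicts a cost $\sum|y|^2<J+1$. Such inputs exist by Lemma 3. The episode is *bad* if its observed cost exceeds $J+2$. By Lemma 2, for each $n$ only finitely many episodes of length $n$ are bad, however the episodes are scheduled.

The length of an episode starting at time $k$ is the largest $n\le k^{1/4}$ such that at most $k^{1/4}$ episodes of length $n$ have been bad so far. If there is no such $n$, the length is $1$. Each fixed $n$ is admissible for all large $k$. The lengths therefore tend to infinity, and only $o(N)$ episodes start before time $N$.

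For $N\geq1$, these episodes have length at most $N^{1/4}$. For each $n\ge2$, at most $N^{1/4}+1$ of those of length $n$ are bad. Only finitely many of length $1$ are bad. The bad episodes thus occupy $O(N^{3/4})$ steps, and
$$\sum_{k<N}|y_k|^2\le(J+2)\,o(N)+\bar y^2\,O(N^{3/4})=o(N).\qquad∎$$

### 2.4. Asymptotic regulation of generic plants

For a controllable linearization, the plants on which (AS) fails can be confined to a nowhere dense set, with no further condition on the zeros. Here perturbed plants may have feedthrough.

**Theorem 3.** *Let Assumption 1 hold and let $(A,B)$ be controllable. Then the constants and the controllers in Definition 1 for (MS) can be chosen so that (AS) also holds, for all $|\xi_0|\le\delta$, on a subset of $\{\hat P:\|\hat P-P\|\le\delta\}$ that is relatively open and dense for $\|\cdot\|$.*

**Proof.** We use the variables of Steps 1 and 5 above, in case (b) of Lemma 3. We take $\gamma$ so large that the truncation of Remark 1 does not affect $\mathcal B(\rho_0+3)$ in these variables. Non-resonance gives $m\ge p$. Let $\iota:\mathbb R^p\to\mathbb R^m$ be the inclusion of the first $p$ coordinates.

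*Step 1: An open dense set.* A *patch* is a triple $(\xi^*,u^*,r)$ with rational entries, $|(\xi^*,u^*)|\le\rho_0+1$ and $0<r\le1$. It is *good* for $\hat P$ if
$$|\hat f(\xi,u^*+\iota s)-\xi^*|<r,\qquad|\hat h(\xi,u^*+\iota s)-s|<r$$
whenever $|\xi-\xi^*|\le r$ and $|s|\le r$. By compactness, having a good patch is an open condition.

For density, it suffices to approximate plants whose original mismatch is strictly less than $\delta$. By Lemma 3, such a plant has a regulated equilibrium $x_e\in\mathcal B(\rho_0)$. It agrees at $x_e$ with the affine map $x\mapsto(\xi_e,\iota^\top(u-u_e))$. Using a cutoff, an arbitrarily small change makes the two agree near $x_e$. A patch with small $r$ and $|(\xi^*,u^*)-x_e|<r$ is then good.

*Step 2: Trials.* A *trial* of a patch, started at time $k$, first applies $q$ inputs bounded by $\bar u$ for which $L+e_k$ predicts $|\xi_{k+q}-\xi^*|<r/2$. These exist by Lemma 3. At each time $j\ge k+q$, the trial stops if $|\xi_j-\xi^*|>r$. Otherwise it applies $u_j=u^*+\iota s_j$, where $|s_j|\le r$ and
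$$\big|s_j+\pi_r\big(h_j(\xi_j,u^*+\iota s_j)-s_j\big)\big|<\tfrac1{j+1}.$$
Here $h_j$ is the output map of $L+e_j$, and $\pi_r$ is the projection onto the ball of radius $r$ in $\mathbb R^p$. Such an $s_j$ exists by Brouwer's theorem. The trial stops after this step if $|y_j-s_j|>r$.

If $|y_j-s_j|\le r$, then $y_j=s_j+\pi_r(y_j-s_j)$. As $\pi_r$ is $1$-Lipschitz, $|y_j|\le\varepsilon_j$, with $\varepsilon_j$ as in (10). Thus each trial has at most $q+1$ steps with $|y_j|>\varepsilon_j$.

*Step 3: The controller.* List the patches so that each occurs infinitely often. After each episode of the mean-square controller, run a trial of the next patch. Inputs remain bounded by $\bar u$, so Lemma 2 applies and $\varepsilon_j\to0$.

If some trial never stops, (AS) holds. Otherwise, the episodes contribute $o(N)$ to $\sum_{k<N}|y_k|^2$ as before. Only $o(N)$ trials start before time $N$, and they contribute at most $(q+1)\bar y^2o(N)+\sum_{j<N}\varepsilon_j^2=o(N)$. So (MS) holds in both cases.

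Finally, suppose that $\hat P$ has a good patch and that all trials stop. This patch is then tried at arbitrarily late times. By Lemma 2, a sufficiently late trial reaches $|\xi_{k+q}-\xi^*|<r$. Since the patch is good, that trial never stops, a contradiction. ∎

## 3. Application to integral action control

As in [1], consider a strictly proper model under the generalized integral controller
$$z^+=z+\psi(\xi,y),\qquad u=\alpha(\xi,z),\qquad z\in\mathbb R^p,\tag{11}$$
where $\psi$ and $\alpha$ are $C^1$, $\alpha(0,0)=0$, and $\psi(\xi,y)=0$ exactly when $y=0$.

### 3.1. Robust regulation without Jacobian bounds

**Assumption 2.** $P$ is strictly proper and $C^1$ near the origin, with $P(0)=0$. The origin of (1), (11) is locally exponentially stable, with domain of attraction $\mathcal A$.

**Proposition 2.** *Let Assumption 2 hold and let $\mathcal C\subset\mathcal A$ be compact. In each case below there are a compact set $\mathcal K$, a number $\delta>0$ and a controller, initially equal to (11), with the following property. For all $(\xi_0,z_0)\in\mathcal C$ and all $\hat P$ with $\|\hat P-P\|_{\mathcal K}\le\delta$, it keeps $x_k$ in $\mathcal K$ and achieves:*

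1. *(MS), if $(A,B)$ is controllable or there is no zero on the unit circle;*
2. *(AS), if $\operatorname{rank}CB=p$, there is no zero with $|\lambda|\ge1$, and only strictly proper $\hat P$ are admitted.*

*If $\hat h$ may depend on $u$, then for no compact $\mathcal K$, no $\delta>0$ and no $\xi_0$ does a controller achieve (AS) within $\mathcal K$ for all smooth $\hat P$ with $\|\hat P-P\|_{\mathcal K}\le\delta$.*

**Proof.** Let $H=\frac{\partial\psi}{\partial y}(0,0)$. The closed-loop Jacobian is Schur, so $\xi^+=A\xi+Bu$, $z^+=z+HC\xi$ is stabilizable. By the Hautus test, $(A,B)$ is stabilizable and $\operatorname{diag}(I,H)R(1)$ has full row rank. Thus Assumption 1 holds, and Theorem 2 provides $\gamma$, $\bar\delta$ and a controller for the level $\bar\delta$.

Attraction is uniform on $\mathcal C$, so there is $T$ such that all nominal solutions from $\mathcal C$ satisfy $|\xi_T|\le\bar\delta/2$. Let $\mathcal K$ contain $\mathcal B(\gamma\bar\delta)$ and all points within distance $1$ of their pairs $x_0,\dots,x_T$. By uniform continuity, for small $\delta\le\bar\delta$ the perturbed solutions stay in $\mathcal K$ up to time $T$ and have $|\xi_T|\le\bar\delta$. Switch at time $T$ to the controller of Theorem 2 and use Remark 1. The last claim follows from Theorem 1. ∎

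The perturbed outputs in [1] do depend on $u$. Hence the Jacobian condition in [1, Proposition 3] cannot be removed by any redesign of the controller.

### 3.2. About the memory of the controllers

Our controllers store all past data. The following example, in the spirit of [5], shows that they cannot in general be replaced by a locally Lipschitz law
$$z^+=\Phi(z,\xi,y),\qquad u=\alpha(\xi,z),\qquad z\in\mathbb R^{n_z},$$
with bounded state, even for (MS).

The model $\xi_1^+=u$, $\xi_2^+=0$, $y=\xi_1$ has $CB=1$ and the single zero $0$. Fix $n>n_z$ and a small $\sigma>0$, and let $\ell_k=\sigma\,(k\bmod n)$. Perturb the model to
$$\xi_1^+=u+g_1(\xi_2),\qquad\xi_2^+=g_2(\xi_2),\qquad g_2(\ell_k)=\ell_{k+1},$$
with $g_1,g_2$ small, and start at the origin. Suppose $z$ is bounded and (MS) holds. Along some sequence of multiples $k$ of $n$, the outputs $y_k,\dots,y_{k+n}$ then tend to zero and $z_k$ tends to some $\bar z$. In the limit, $(-g_1(\ell_j))_{j<n}$ is the input sequence that the controller generates from $\bar z$ when fed the states $(0,\ell_j)$ and zero outputs. This vector therefore lies in a fixed locally Lipschitz image of $\mathbb R^{n_z}$, which is null in $\mathbb R^n$. So the controller fails for almost every choice of the values $g_1(\ell_j)$.

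## 4. Conclusion

A regulated equilibrium that survives a $C^0$ mismatch need not be attainable by any controller that does not know the plant. For stabilizable, non-resonant linearizations and solutions of the order of the mismatch, we determined exactly when mean-square and asymptotic regulation can be guaranteed. The positive results rely on exact measurements of state and output, and give no convergence rate. The corresponding characterizations for output feedback, and for nonlinear models without the linear bound of Definition 1, are not addressed here.

## References

[1] S. Zoboli, D. Astolfi, V. Andrieu, Total stability and integral action for discrete-time nonlinear systems, arXiv:2210.03450 (2022).

[2] B. A. Francis, W. M. Wonham, The internal model principle of control theory, Automatica 12 (1976) 457–465.

[3] D. Astolfi, L. Praly, Integral action in output feedback for multi-input multi-output nonlinear systems, IEEE Trans. Automat. Control 62 (2017) 1559–1574.

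[4] M. Bin, D. Astolfi, L. Marconi, L. Praly, About robustness of internal model-based control for linear and nonlinear systems, 57th IEEE Conference on Decision and Control (2018) 5397–5402.

[5] M. Bin, D. Astolfi, L. Marconi, About robustness of control systems embedding an internal model, IEEE Trans. Automat. Control 68 (2023) 1306–1320.

[6] L.-L. Xie, L. Guo, How much uncertainty can be dealt with by feedback?, IEEE Trans. Automat. Control 45 (2000) 2203–2217.

[7] Z. Liu, A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems, arXiv:2608.08028 (2026).

[8] D. Ho, H. M. Le, J. C. Doyle, Y. Yue, Online robust control of nonlinear systems with large uncertainty, AISTATS (2021); extended version arXiv:2103.11055.

[9] D. L. Lukes, Global controllability of nonlinear systems, SIAM J. Control 10 (1972) 112–126.

[10] S. Devasia, D. Chen, B. Paden, Nonlinear inversion-based output tracking, IEEE Trans. Automat. Control 41 (1996) 930–942.

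[11] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, Systems Control Lett. 6 (1985) 87–91.
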